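\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{Solving the Probabilistic Profitable Tour Problem on a tree\\ by shrinking its edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the probabilistic profitable tour problem, customers request a service independently and with known probabilities. One must decide in advance which of them to accept, so as to maximize expected prizes minus expected travel cost. Angelelli, Mansini and Rizzi proved that, on a tree with $n$ nodes and non-negative edge costs, $O(n^2)$ arithmetic operations suffice to find an optimal selection. We give a short, self-contained proof of their theorem through a different algorithm. It rests on one exchange argument: customers located at the same node can be accepted in order of prize. This allows us to shorten the edge above a leaf, charging the saving to the prizes, until either the edge vanishes or two prizes meet and their customers can be fused. Fewer than $2n$ such steps reduce the tree to its root.
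\end{abstract}

\section{Introduction}

In routing problems with profits, the customers to be visited are part of the decision \citep{FDG05}. The profitable tour problem (PTP) is the variant that maximizes collected prizes minus travel cost. It is NP-hard in general, but easy on trees and on other simple networks \citep{KLMPW03,ABST14}.

When demand is uncertain, the customers may have to be chosen before their requests are known, as is usual in \textit{a priori optimization} \citep{BJO90}. A company first signs contracts with some customers. Each of them then calls with a given probability, and the company serves the callers by a cheapest tour from its depot. Choosing the contracts that maximize the expected profit is the Probabilistic Profitable Tour Problem (PPTP).

\cite{AMR23} solve the PPTP on a line in $O(n^2)$ time, and \cite{AMR22,AMR25} obtain the same bound on an arbitrary tree (PPTP-T). Their proof for trees is the only one we know.\footnote{Our description follows the 2022 preprint. Of the journal version we have seen the abstract, which states the same bound, but not the full text.} It introduces a parameter that discounts the travel cost, and studies the optimal profit of each group of sub-trees as a piecewise linear function of this parameter. A supermodular inequality shows that the optimal sets form a chain. Two chains are then merged by comparing entry thresholds under a coherence invariant, and an upper envelope is extracted with a stack.

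In this paper, we prove the same theorem without parametric functions, chains of solutions or envelopes. We keep a single instance, in which a node may host several customers, and make it smaller one step at a time. Each step removes a node or a customer in linear time, and is justified by one exchange argument (Proposition~\ref{P:order}). No external result is used.

Several ideas have precedents. The use of maximal optimal sets to handle ties comes from \cite{AMR22}, and the monotonicity in our exchange argument is the marginal form of their supermodular inequality. Selecting an initial segment of a sorted list is a familiar way to deal with a single concave shared cost (see, for instance, \citealp{SCD03}). Adjusting weights and then contracting recalls the optimum branching algorithm of \cite{E67}, and grouping items that must go together recalls scheduling under tree precedence constraints \citep{H72}. Our contribution is the pair of reductions in Propositions~\ref{P:fusion} and~\ref{P:shortening}, and the observation that they suffice to solve the problem.

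Section~\ref{SEC:notation} defines the problem. Section~\ref{SEC:properties} proves the exchange property and the two reductions. Section~\ref{SEC:algorithm} states and analyzes the algorithm, and Section~\ref{SEC:conclusions} concludes.

\section{Notation and problem definition}\label{SEC:notation}

\subsection{Notation}

An instance consists of a tree with $n$ nodes, rooted at the depot, and a set of $m$ customers. Each edge $e$ has a cost $c_e\geq0$, which covers a traversal in both directions. Each customer $s$ is located at a node, has a prize $p_s\in\mathbb{R}$, and issues a request with probability $\pi_s\in(0,1]$, independently of the others.

A node may host any number of customers. The instances of \cite{AMR22} have exactly one customer per node, so that $m=n$; there, a mere bifurcation is represented by a customer with prize $-1$ and probability $1$.

By a \textit{leaf} we mean a non-root node without children. We write $B_e$ for the set of customers below edge $e$, that is, those whose path to the root contains $e$. The probability that no customer of a set $S$ issues a request is
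\[
Q(S)=\prod_{s\in S}(1-\pi_s),\qquad Q(\emptyset)=1.
\]

\subsection{Problem definition}

Suppose that the set $S$ has been selected. The tour must traverse edge $e$ in both directions whenever some customer of $S\cap B_e$ issues a request, and a depth-first tour of these edges pays for nothing else. The expected profit of $S$ is therefore
\begin{equation}\label{eq:profit}
G(S)=\sum_{s\in S}\pi_sp_s-\sum_{e}c_e\bigl(1-Q(S\cap B_e)\bigr).
\end{equation}
The PPTP-T asks for an \textit{optimal set}, that is, a set of customers maximizing $G$. An optimal set is \textit{maximal} if no other optimal set contains it. Every optimal set is contained in a maximal one.

\section{Properties}\label{SEC:properties}

We first show that maximal optimal sets respect the order of prizes at each node. We then derive two transformations of the instance that preserve these sets.

\subsection{The order of prizes}

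\begin{proposition}\label{P:order}
Let $a$ and $b$ be customers at the same node, with $p_b\geq p_a$. Every maximal optimal set that contains $a$ also contains $b$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:order}]
Let $P$ be the path from the root to that node. For a set $X$ of customers, let
\[
D(X)=\sum_{e\in P}c_e\,Q(X\cap B_e)
\]
be the expected cost of extending the tour for $X$ to the node. Enlarging $X$ cannot increase $D(X)$. By \eqref{eq:profit}, every customer $s\notin X$ at the node satisfies
\begin{equation}\label{eq:marginal}
G(X\cup\{s\})-G(X)=\pi_s\bigl(p_s-D(X)\bigr).
\end{equation}
Suppose that $S$ is optimal, $a\in S$ and $b\notin S$. Removing $a$ does not increase the profit, so \eqref{eq:marginal} gives $p_a\geq D(S\setminus\{a\})$. Hence
\[
p_b\geq p_a\geq D(S\setminus\{a\})\geq D(S).
\]
By \eqref{eq:marginal} again, $G(S\cup\{b\})\geq G(S)$, so $S$ is not maximal.
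\end{proof}

Proposition~\ref{P:order} confines the maximal optimal sets to certain families, and the values of $G$ outside such a family do not matter.

\begin{fact}\label{F:family}
If a family $\mathcal{F}$ contains all the maximal optimal sets, then these are exactly the inclusion-maximal maximizers of $G$ over $\mathcal{F}$.
\end{fact}

Indeed, the maximizers over $\mathcal{F}$ are the optimal sets in $\mathcal{F}$, and each of them is contained in a maximal optimal set, which is again in $\mathcal{F}$.

\subsection{Fusing two customers}

To \textit{fuse} two customers $a$ and $b$ at the same node is to replace them with one customer $f$ at that node, where
\begin{equation}\label{eq:fusion}
1-\pi_f=(1-\pi_a)(1-\pi_b),\qquad \pi_fp_f=\pi_ap_a+\pi_bp_b.
\end{equation}
Since $\pi_f\in(0,1]$, this defines a valid instance.

\begin{proposition}\label{P:fusion}
If $p_a=p_b$, fusing $a$ and $b$ preserves the optimal value. It also preserves the maximal optimal sets, when $f$ is read as the pair $a,b$.
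\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:fusion}]
Let $\mathcal{F}$ be the family of sets containing both or neither of $a$ and $b$. By Proposition~\ref{P:order}, applied in both directions, $\mathcal{F}$ contains all the maximal optimal sets of the old instance. Reading $f$ as the pair $a,b$ identifies the customer sets of the new instance with the members of $\mathcal{F}$, and respects inclusion. By \eqref{eq:fusion}, it preserves both sums in \eqref{eq:profit}. The claim follows from Fact~\ref{F:family}.
\end{proof}

\subsection{Shortening an edge}

Let $v$ be a leaf and $e$ the edge above it. Number the customers at $v$ as $1,\ldots,k$, where $k\geq0$, so that $p_1\geq\cdots\geq p_k$. Define
\begin{equation}\label{eq:weights}
w_1=1,\qquad w_{i+1}=(1-\pi_i)\,w_i\quad(i=1,\ldots,k).
\end{equation}
Thus $w_i=Q(\{1,\ldots,i-1\})$. The idea is to charge a part $\delta$ of the cost of $e$ to the first customer of the list who issues a request. Given that customer $i$ issues one, its expected charge is $\delta w_i$. Accordingly, to \textit{shorten} $e$ by $\delta\in[0,c_e]$ is to replace $c_e$ with $c_e-\delta$, and each $p_i$ with $p_i-\delta w_i$.

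\begin{proposition}\label{P:shortening}
If $p_1-\delta w_1\geq\cdots\geq p_k-\delta w_k$, shortening $e$ by $\delta$ preserves the optimal value and the maximal optimal sets.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:shortening}]
Since $v$ is a leaf, $B_e=\{1,\ldots,k\}$. Let $\mathcal{F}$ be the family of sets $S$ such that $S\cap B_e=\{1,\ldots,j\}$ for some $j\in\{0,\ldots,k\}$. The prizes at $v$ are non-increasing both before and after the change. So, by Proposition~\ref{P:order}, $\mathcal{F}$ contains all the maximal optimal sets of both instances. For $S\in\mathcal{F}$, the expected revenue falls by
\[
\delta\sum_{i=1}^{j}\pi_iw_i=\delta\sum_{i=1}^{j}(w_i-w_{i+1})=\delta(1-w_{j+1})=\delta\bigl(1-Q(S\cap B_e)\bigr),
\]
which is exactly the fall in the expected cost. The two profit functions thus agree on $\mathcal{F}$, and the claim follows from Fact~\ref{F:family}.
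\end{proof}

\section{An optimal algorithm}\label{SEC:algorithm}

The algorithm shortens the edge above a leaf as much as Proposition~\ref{P:shortening} allows. The gap $p_i-p_{i+1}\geq0$ closes at rate $w_i-w_{i+1}\geq0$, so the largest admissible amount is
\begin{equation}\label{eq:delta}
\delta=\min\left(\{c_e\}\cup\left\{\frac{p_i-p_{i+1}}{w_i-w_{i+1}}\ :\ 1\leq i<k,\ w_i>w_{i+1}\right\}\right).
\end{equation}
Afterwards, either the edge has zero cost or two prizes are equal. As in \cite{AMR22}, each arithmetic operation or comparison counts as one unit of time.

\begin{theorem}\label{T:main}
An optimal set for the PPTP-T, together with its expected profit, can be computed in $O((n+m)^2)$ time. In particular, with one customer per node the time is $O(n^2)$.
\end{theorem}

\begin{algorithm}[ht]
\caption{\texttt{Shrink}}\label{A:shrink}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
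\Input{an instance of the PPTP-T}
\Output{an optimal set $S$ and its expected profit $z$}
list the customers at each node by non-increasing prize\;
\While{the tree has an edge}{
  choose a leaf $v$, with edge $e$ and customer list $1,\ldots,k$\;
  compute the $w_i$ by \eqref{eq:weights} and $\delta$ by \eqref{eq:delta}, and shorten $e$ by $\delta$\;\label{L:shorten}
  \eIf{$c_e=0$}{
    merge the list of $v$ into that of its parent, and delete $v$ and $e$\;\label{L:contract}
  }{
    fuse two customers $i,i+1$ with $p_i=p_{i+1}$, and insert the new customer at its place in the sorted list\;\label{L:fuse}
  }
}
set $S=\{s:p_s\geq0\}$ and $z=\sum_{s\in S}\pi_sp_s$\;\label{L:select}
undo the fusions in reverse order, replacing each fused customer in $S$ with its two parts\;\label{L:undo}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{T:main}]
We analyze Algorithm~\ref{A:shrink}.

\medskip
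\textbf{Correctness.}
Every iteration preserves the optimal value and the maximal optimal sets. For Line~\ref{L:shorten}, this is Proposition~\ref{P:shortening}. Line~\ref{L:contract} only deletes a zero term from \eqref{eq:profit}. If Line~\ref{L:fuse} is reached, the minimum in \eqref{eq:delta} was attained by one of the ratios. Two consecutive prizes are then equal, and Proposition~\ref{P:fusion} applies.

When only the root is left, $G(S)=\sum_{s\in S}\pi_sp_s$. Line~\ref{L:select} therefore finds the maximal optimal set and the optimal value of the final instance, and Line~\ref{L:undo} turns this set into a maximal optimal set of the input.

\medskip
\textbf{Complexity.}
Each iteration lowers the number of nodes or the number of customers by one, so there are fewer than $n+m$ iterations. An iteration finds a leaf, scans its list a constant number of times, and either merges two sorted lists or inserts one element into a sorted list. This takes $O(n+m)$ time. The initial sorting and the last two lines take $O(n+m^2)$ time. The total is $O((n+m)^2)$.
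\end{proof}

As an illustration, take one edge of cost $9$, leading to two customers with prizes $8$ and $7$, each with probability $1/2$. Either customer alone yields a loss. Shortening the edge by $2$ brings both prizes to $6$, and fusion gives one customer with probability $3/4$ and prize $8$. Shortening by the remaining $7$ brings this customer to the root with prize $1$. Both original customers are thus selected, for an expected profit of $3/4$.

Although the theorem does not require it, the numbers computed from rational input have polynomial length. Let $M$ be the product of the denominators of the input probabilities. Every $\pi_s$ and $w_i$ that arises is an integer multiple of $1/M$ in $[0,1]$. By \eqref{eq:fusion} and \eqref{eq:delta}, an iteration therefore multiplies a common denominator of the prizes and costs by at most $M^2$, and their largest absolute value by at most $4$.

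\section{Conclusions}\label{SEC:conclusions}

We have proved the $O(n^2)$ bound of Angelelli, Mansini and Rizzi for the PPTP-T from the fact that customers at the same node can be accepted in order of prize. The algorithm needs only sorted lists. Arbitrary node degrees, edges of zero cost, negative prizes and probabilities equal to one require no separate treatment. We leave open whether the prizes can be updated implicitly, so as to obtain a subquadratic running time.

\end{document}
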